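\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_{k}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The classical complexity of singular value estimation\\ for compound matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerenidis and Prakash gave a quantum algorithm that, from one copy of an input state, estimates a singular value of the $k$-th compound of an $n\times n$ contraction to additive error $\epsilon$ using $O(n^{2}/\epsilon)$ gates. They left open whether the speedup is exponential. We answer this question in the standard dequantization model, where the classical algorithm has sample and query access to an arbitrary input vector. For all $k\le n/2$ and $\epsilon\le 10^{-5}$, the worst case classical complexity is polynomially equivalent to
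\[
\binom{n}{r},\qquad r=\min\big\{k,\lceil\sqrt{k/\epsilon}\,\rceil\big\}.
\]
The upper bound counts real arithmetic operations, and the lower bound counts oracle calls of adaptive randomized algorithms. For $n=2k$ the complexity is $2^{\Theta(\sqrt{k}\log k)}$ at a fixed small precision and $2^{\Theta(k)}$ at precision $1/k$.

The algorithm rests on a structural result: a bounded $1$-Lipschitz function of the singular values of the compound matrix is within $\epsilon$, in operator norm, of a matrix that changes only $O(\sqrt{k/\epsilon})$ elements of a set. The lower bound hides the parity of a singular value's index in the relative sign of two superpositions of subspace states, whose entries have very small mutual correlations.
\end{abstract}

\section{Introduction}
A proposed exponential speedup in quantum machine learning is usually tested against classical algorithms that can query the entries of the input and draw $\ell_{2}$-samples from it. Low rank linear algebra does not pass this test, as shown by Tang \cite{T19} and in general by Chia et al.\ \cite{CGLLTW}. Neither does singular value estimation (SVE) for sparse matrices at constant precision, by a result of Gharibian and Le Gall \cite{GL22}. This directs attention to matrices that are dense and of high rank but still have small quantum circuits.

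Kerenidis and Prakash \cite{KP22} proposed compound matrices as such a family. The $k$-th compound $A^{(k)}$ of $A\in\R^{n\times n}$ is the matrix of all $k\times k$ minors of $A$. Its rows and columns are indexed by the family $\Hk$ of $k$-element subsets of $[n]$. Suppose that $A$ has singular values $\sigma_{i}$ and that its right singular vectors are the columns of $V$. Then the singular values and right singular vectors of $A^{(k)}$ are
\[
\sigma_{S}=\prod_{i\in S}\sigma_{i},\qquad v_{S}=\ket{Col(V_{S})}=\sum_{T\in\Hk}\det(V_{TS})\ket{T},\qquad S\in\Hk .
\]
Here $V_{S}$ consists of the columns indexed by $S$, and $v_{S}$ is called the subspace state of their span. The subspace SVE algorithm of \cite{KP22} takes a superposition of the $v_{S}$ and attaches to each term an estimate of $\sigma_{S}$. It makes $O(1/\epsilon)$ uses of a Givens circuit with $O(n^{2})$ gates. Measuring the estimate solves the following problem.

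\begin{defn}[Compound SVE]\label{def:sve}
Let $A\in\R^{n\times n}$ satisfy $\norm{A}\le1$ and let $\phi\in\R^{\Hk}$ be a unit vector. Let $\mu_{A,\phi}$ be the law of $\sigma_{S}$ when $S$ is drawn with probability $\ip{v_{S}}{\phi}^{2}$. An algorithm solves compound SVE with precision $\epsilon$ for $A$ if, for every $\phi$, its output $\tilde\sigma$ can be coupled with $\sigma\sim\mu_{A,\phi}$ so that $\Pr[|\tilde\sigma-\sigma|\le\epsilon]\ge2/3$.
\end{defn}

\noindent A classical algorithm is given $A$ with its singular value decomposition, and has sample and query access to $\phi$. That is, one oracle call returns either a requested entry $\phi_{S}$ or a fresh random set $S$ drawn with probability $\phi_{S}^{2}$.

Kerenidis and Prakash argued that the large rank of $A^{(k)}$ should obstruct dequantization, and asked for a study of quantum inspired algorithms to decide whether the speedup is exponential. In this paper we determine the classical complexity up to a polynomial. It is governed by the parameter
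\[
r=r(k,\epsilon)=\min\big\{k,\lceil\sqrt{k/\epsilon}\,\rceil\big\}.
\]
The first main result is a classical algorithm that needs no assumption on rank or sparsity.

\begin{theorem}\label{thm:upper}
For $1\le k\le n/2$ and $0<\epsilon\le1$, there is a classical algorithm that solves compound SVE with precision $\epsilon$ for every $A$ with $\norm A\le 1$, using $\binom{n}{r}^{O(1)}$ oracle calls and real arithmetic operations.
\end{theorem}

\noindent The method also samples from the output of a Lipschitz singular value transformation (Corollary~\ref{cor:svt}). The second main result is that only the constant in the exponent can be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $1\le k\le n/2$ and $0<\epsilon\le10^{-5}$, there is a symmetric $A\in\R^{n\times n}$ with eigenvalues in $\{1,1-5\epsilon\}$ such that every classical randomized algorithm solving compound SVE with precision $\epsilon$ for $A$ makes at least $c\binom{n}{r}^{c}$ oracle calls in the worst case.
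\end{theorem}

\noindent The algorithm in Theorem \ref{thm:lower} may be adaptive and computationally unbounded, and it may depend on $A$. The matrix $A$ is obtained by the probabilistic method, and we have not optimized the constants.

Thus for a classical algorithm the compound of order $k$ behaves like a matrix of dimension $\binom nr$. When $k$ is proportional to $n$, the quantum speedup is superpolynomial already at a small constant precision, but the classical cost is $2^{\Omega(n)}$ only when $\epsilon=O(1/k)$. Table \ref{tab} lists the regimes.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Precision} & \textbf{Quantum gates \cite{KP22}} & \textbf{Classical complexity}\\
\hline
fixed $\epsilon\le10^{-5}$ & $O(k^{2})$ & $2^{\Theta(\sqrt{k}\log k)}$\\
\hline
$\epsilon=k^{-a}$, fixed $0<a<1$ & $O(k^{2+a})$ & $2^{\Theta(k^{(1+a)/2}\log k)}$\\
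\hline
$\epsilon=1/k$ & $O(k^{3})$ & $2^{\Theta(k)}$\\
\hline
\end{tabular}
\caption{Compound SVE for $n=2k$ and $k\to\infty$. The quantum algorithm receives one copy of $\ket{\phi}$, and the classical algorithm has sample and query access to $\phi$.}\label{tab}
\end{center}
\end{table}

It matters that $\phi$ is a superposition, as it is in the subspace SVE theorem of \cite{KP22}. If $\phi=\ket{Col(X)}$ is a single subspace state and the orthonormal basis $X$ is given, then the $\ip{v_{S}}{\phi}$ are the maximal minors of $V^{T}X$. The problem is then determinant sampling, which takes polynomial time classically.

We know of no earlier bounds of this kind for compound matrices, but several ingredients have precedents. The closest algorithm is that of \cite{GL22}, which evaluates low degree polynomials of a sparse matrix. Like it, we use the importance sampling estimator of \cite{VdN11,T19}. The new step is to approximate threshold functions of a dense compound matrix by sparse matrices, using multivariate polynomials of degree $O(\sqrt{k/\epsilon})$. Multiplying an approximant that is valid on light inputs by a damping polynomial is an idea from Sherstov's extension theorem \cite{S18}. The value of the degree is suggested by the polynomial method \cite{BBCMW} and the quantum algorithm of van Apeldoorn, Gribling and Nieuwboer \cite{AGN24}, which sums $k$ numbers to relative error $\epsilon$ with $O(\sqrt{k/\epsilon})$ queries. Our construction is direct, which gives a bound on the running time as well.

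The lower bound builds on the Gaussian form of the Forrelation problem of Aaronson and Ambainis \cite{AA18}. Forrelation is already known to give lower bounds under sample and query access, see for example \cite{RS26}, and for $r=\Omega(k)$ our instance is essentially Forrelation for an orthogonal compound matrix. The main difficulty lies in the range $r\ll k$. There the two halves of the input are only about $r$ exchanges apart, and a tight bound requires control of the overlaps of subspace states that share most of their basis vectors. Montanaro and Shao \cite{MS24} relate approximate degree to classical lower bounds for functions of sparse matrices. In their setting the matrix is the oracle, while here it is known.

The paper is organized as follows. Section \ref{sec:band} relates low degree polynomials to banded matrices. Section \ref{sec:poly} constructs the polynomials, and Section \ref{sec:alg} uses them to prove Theorem \ref{thm:upper}. Section \ref{sec:hard} constructs the hard instances, and Section \ref{sec:lb} proves Theorem \ref{thm:lower}.

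\section{Compound matrices and banded matrices}\label{sec:band}
This section fixes notation and shows that a matrix whose eigenvectors are the $v_{S}$, and whose eigenvalues depend on $S$ with low degree, is sparse in the standard basis.

\subsection{Compound matrices}
For a possibly rectangular matrix $M$, we write $M_{ST}$ for the submatrix with rows $S$ and columns $T$. The compound $M^{(k)}$ has entries $\det(M_{ST})$ for $|S|=|T|=k$. The Cauchy-Binet identity gives $(MM')^{(k)}=M^{(k)}M'^{(k)}$, and compounds commute with transposition. In particular the compound of an isometry is an isometry, and the vectors $v_{S}=V^{(k)}\ket{S}$ form an orthonormal basis. If $M=V\,\mathrm{diag}(\lambda)V^{T}$, then
\begin{equation}\label{eq:spec}
M^{(k)}=\sum_{S\in\Hk}\Big(\prod_{i\in S}\lambda_{i}\Big)v_{S}v_{S}^{T}.
\end{equation}

Let $N_{d}=\sum_{t\le d}\binom{n}{t}$. For $1\le r\le n/2$ and an integer $C\ge1$ we have
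\begin{equation}\label{eq:binom}
N_{Cr}\le N_{r}^{C}\qquad\text{and}\qquad \binom nr\le N_{r}\le(en/r)^{r}\le(n/r)^{3r}\le\binom{n}{r}^{3}.
\end{equation}
Running times are measured in the real number model, where arithmetic operations, comparisons, elementary functions and uniform random numbers have unit cost.

\subsection{Banded matrices}
A function $p:\Hk\to\R$ has degree at most $d$ if $p(S)=\sum_{I\subseteq S,\,|I|\le d}c_{I}$ for some coefficients $c_{I}$. Degrees add under multiplication, and coefficients with $|I|>k$ can always be dropped.

\begin{defn}
A matrix $B$ indexed by $\Hk$ is $d$-banded if its $(S,T)$ entry vanishes whenever $|S\setminus T|>d$.
\end{defn}
\noindent A $d$-banded matrix has at most $N_{d}^{2}$ nonzero entries in each row.

\begin{lemma}\label{lem:band}
Let $p$ have degree at most $d$, where $1\le d\le k$. Then $\widehat{p}=\sum_{S}p(S)v_{S}v_{S}^{T}$ is $d$-banded. Each of its entries can be computed from $V$ and the coefficients of $p$ in time $N_{d}^{O(1)}$.
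\end{lemma}
\begin{proof}
By inclusion-exclusion, $\one[I\subseteq S]=\sum_{J\subseteq I}(-1)^{|J|}\one[J\cap S=\emptyset]$. By \eqref{eq:spec},
\[
\sum_{S}\one[J\cap S=\emptyset]\,v_{S}v_{S}^{T}=(I_{n}-V_{J}V_{J}^{T})^{(k)}.
\]
The $(S,T)$ entry of this matrix is the determinant of a $k\times k$ matrix of rank at most $|S\cap T|+|J|$. It therefore vanishes if $|S\setminus T|>d$. An entry of $\widehat p$ is a combination of at most $2^{d}N_{d}\le N_{d}^{2}$ such determinants, and $n\le N_{d}$.
\end{proof}

\section{Polynomial approximation of the compound spectrum}\label{sec:poly}
Fix an integer $\ell\ge1$ with $4\ell\le k$, and put $s=700\ell$. In this section we approximate the threshold functions
\[
\chi_{j}(S)=\one[\sigma_{S}\ge j/\ell],\qquad j\in[\ell],
\]
with degree $O(\sqrt{k\ell})$. Taking logarithms turns $\sigma_{S}$ into a sum over $S$. A truncated finite difference expansion is accurate when this sum is small, and a damping polynomial suppresses the truncation error when it is large.

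\subsection{Truncated expansions}
Given $h_{1},\dots,h_{n}\ge0$, write $h(S)=\sum_{i\in S}h_{i}$. Let $\Delta_{i}f(t)=f(t+h_{i})-f(t)$ and $\Delta_{I}=\prod_{i\in I}\Delta_{i}$.

\begin{lemma}\label{lem:newton}
Let $f:\R\to\R$ be smooth, with its $a$-th derivative bounded in absolute value by $K^{a}$ for every $a\ge0$. Put $u(S)=\sum_{i\in S}\min\{2,Kh_{i}\}$. Then for every $S$,
\[
\Big|f(h(S))-\sum_{I\subseteq S,\ |I|<s}\Delta_{I}f(0)\Big|\le\frac{u(S)^{s}}{s!}.
\]
\end{lemma}
\begin{proof}
We have $f(h(S))=\prod_{i\in S}(1+\Delta_{i})f(0)$. Expand the product, and group the subsets of size at least $s$ by their $s$ smallest elements. The difference to be bounded becomes
\[
\sum_{I\subseteq S,\ |I|=s}\Delta_{I}f\big(h(\{i\in S:i>\max I\})\big).
\]
Put $y_{i}=\min\{2,Kh_{i}\}$. In $\Delta_{I}f$, apply first the differences with $Kh_{i}\le2$. The result is the integral of a derivative of $f$ over a box, and is bounded by the product of these $Kh_{i}$. Each remaining difference at most doubles the supremum. Hence $\norm{\Delta_{I}f}_{\infty}\le\prod_{i\in I}y_{i}$. The sum of these products over all $I\subseteq S$ of size $s$ is at most $u(S)^{s}/s!$.
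\end{proof}

\subsection{A damping polynomial}
The function $u(S)$ has degree one and takes values in $[0,2k]$. The next lemma gives a polynomial in $u$ that cancels the growth of the error term on this whole interval.

\begin{lemma}\label{lem:damp}
Let $L=\lfloor\sqrt{k/(4\ell)}\rfloor$. There is an explicit polynomial $\Psi:[0,2k]\to[0,1]$ of degree at most $2s(L-1)$ such that
\[
\Psi(u)\ge1-2^{-s}\ \text{ for }u\in[0,\ell],\qquad \Psi(u)\frac{u^{s}}{s!}\le2^{-s}\ \text{ for }u\in[0,2k].
\]
\end{lemma}
\begin{proof}
Note that $k/(16\ell)\le L^{2}\le k/(4\ell)$. Write $u=2k\sin^{2}\theta$ with $\theta\in[0,\pi/2]$. The Fej\'er kernel
\[
F(u)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^{2}
\]
is a polynomial in $u$ of degree $L-1$ with values in $[0,1]$, and $uF(u)\le2k/L^{2}\le32\ell$. If $u\le\ell$, then $\theta\le\frac{\pi}{2}\sin\theta$ gives $(L\theta)^{2}\le\pi^{2}/32$. In that case $F(u)\ge1-(L\theta)^{2}/3\ge7/8$.

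Let $\Psi=\sum_{i=s}^{2s}\binom{2s}{i}F^{i}(1-F)^{2s-i}$. Then $0\le\Psi\le1$, $\Psi\le(4F)^{s}$ and $1-\Psi\le(4(1-F))^{s}$. The last inequality proves the first assertion. For the second, $s!\ge(s/e)^{s}$ gives $\Psi(u)u^{s}/s!\le(128e\ell/s)^{s}\le2^{-s}$.
\end{proof}

\subsection{Threshold functions}
An approximation to $\chi_{j}$ may be inaccurate when $\sigma_{S}$ is close to $j/\ell$. It will be enough that the error summed over all $\ell$ thresholds is bounded.

\begin{theorem}\label{thm:poly}
Let $\sigma_{1},\dots,\sigma_{n}\in[0,1]$, $4\ell\le k$ and $d=\min\{k,\lfloor700\sqrt{k\ell}\rfloor\}$. There are functions $p_{1},\dots,p_{\ell}$ of degree at most $d$ such that, for an absolute constant $C_{0}$,
\[
\sum_{j=1}^{\ell}|p_{j}(S)-\chi_{j}(S)|\le C_{0}\qquad\text{for all }S\in\Hk.
\]
Their coefficients can be computed in time $N_{d}^{O(1)}$.
\end{theorem}
\begin{proof}
Replacing $\sigma_{i}$ by $\max\{\sigma_{i},1/(2\ell)\}$ changes no $\chi_{j}$, so we may assume that $h_{i}=-\ln\sigma_{i}$ is finite.

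Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^{4}$, and let $\Phi(t)=\int_{t}^{\infty}\kappa$. The Fourier transform of $\kappa$ is supported on $[-1,1]$ and bounded by $1$. By Fourier inversion, $\kappa$ and all its derivatives are bounded by $1/\pi$. Hence $\Phi$ and all its derivatives are bounded by $1$. Also $|\Phi(t)-\one[t\le0]|=O((1+|t|)^{-3})$. Define
\[
f_{j}(t)=\Phi\big(j(t-\ln(\ell/j))\big).
\]
Fix $S$ and put $x=\ell\sigma_{S}$, so that $f_{j}(h(S))=\Phi(j\ln(j/x))$ and $\chi_{j}(S)=\one[j\le x]$. We have $|j\ln(j/x)|\ge j-x$ for $j\ge x$, and $|j\ln(j/x)|\ge j(x-j)/x$ for $j<x$. In both cases it is at least $\frac12\min\{j,|x-j|\}$. Therefore
\begin{equation}\label{eq:smooth}
\sum_{j}|f_{j}(h(S))-\chi_{j}(S)|=O\Big(\sum_{j}\big((1+j)^{-3}+(1+|x-j|)^{-3}\big)\Big)=O(1).
\end{equation}

Let $u_{j}(S)=\sum_{i\in S}\min\{2,jh_{i}\}$ and
\[
p_{j}(S)=\Psi(u_{j}(S))\sum_{I\subseteq S,\ |I|<s}\Delta_{I}f_{j}(0).
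\]
The degree is at most $2sL\le700\sqrt{k\ell}$, and hence at most $d$. Lemma \ref{lem:newton} with $K=j$ and Lemma~\ref{lem:damp} show that $p_{j}(S)$ is within $2^{-s}$ of $\Psi(u_{j}(S))f_{j}(h(S))$. If $\chi_{j}(S)=1$, then $u_{j}(S)\le j\ln(\ell/j)\le\ell$, so the factor $\Psi(u_{j}(S))$ is within $2^{-s}$ of $1$. If $\chi_{j}(S)=0$, this factor only moves $f_{j}(h(S))$ towards $0$. In both cases
\[
|p_{j}(S)-\chi_{j}(S)|\le|f_{j}(h(S))-\chi_{j}(S)|+2^{1-s}.
\]
Summing over $j$ and using \eqref{eq:smooth} proves the error bound.

Each coefficient $\Delta_{I}f_{j}(0)$ with $|I|\le d$ is a signed sum of at most $2^{d}$ values of $\Phi$. Computing these values to accuracy $1/(\ell N_{d}^{2})$ by Riemann sums takes time $N_{d}^{O(1)}$. It changes each $p_{j}(S)$ by at most $1/\ell$, which we absorb in $C_{0}$. The rest of the computation consists of polynomially many in $k$ additions and multiplications of functions with at most $N_{d}$ coefficients.
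\end{proof}

\section{Classical singular value estimation}\label{sec:alg}
Theorem \ref{thm:poly} and Lemma \ref{lem:band} reduce compound SVE to estimating $\ell$ quadratic forms in sparse matrices. These forms approximate the tail probabilities of $\mu_{A,\phi}$, and Algorithm \ref{alg} converts them into a sample.

\begin{algorithm}[H]
\caption{Classical compound SVE.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The singular value decomposition of $A$, sample and query access to $\phi$, and an integer $\ell\ge 1$ with $4\ell\le k$.
\ENSURE A random $\tilde\sigma$ that can be coupled with $\sigma\sim\mu_{A,\phi}$ so that $\E|\tilde\sigma-\sigma|=O(1/\ell)$.
\STATE Compute the functions $p_{1},\dots,p_{\ell}$ of Theorem \ref{thm:poly}.
\STATE For each $j$, average $(\widehat{p}_{j}\phi)_{S}/\phi_{S}$ over $\ell^{2}$ samples $S$ from $\phi$. Let $\tilde w_{j}$ be the point of $[0,1]$ closest to the average.
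\STATE Draw $\zeta$ uniformly from $[0,1]$ and output $\tilde\sigma=|\{j:\tilde w_{j}>\zeta\}|/\ell$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first verify the guarantee of Algorithm \ref{alg}. Let $w_{j}=\Pr[\sigma\ge j/\ell]=\sum_{S}\ip{v_{S}}{\phi}^{2}\chi_{j}(S)$. By Theorem \ref{thm:poly},
\[
\sum_{j}|\ip{\phi}{\widehat{p}_{j}\phi}-w_{j}|\le C_{0},\qquad\norm{\widehat{p}_{j}}\le1+C_{0}.
\]
The variable averaged in step 2 has mean $\ip{\phi}{\widehat{p}_{j}\phi}$ and second moment at most $\norm{\widehat{p}_{j}\phi}^{2}$. The average thus has expected error at most $(1+C_{0})/\ell$, and $\E\sum_{j}|\tilde w_{j}-w_{j}|\le1+2C_{0}$.

Since the $w_{j}$ are nonincreasing, $\sigma'=|\{j:w_{j}>\zeta\}|/\ell$ has the law of $\lfloor\ell\sigma\rfloor/\ell$. Using the same $\zeta$ for $\tilde\sigma$ and $\sigma'$ gives $\E|\tilde\sigma-\sigma'|\le\E\sum_{j}|\tilde w_{j}-w_{j}|/\ell$. Hence there is a coupling with $\E|\tilde\sigma-\sigma|\le(2+2C_{0})/\ell$.

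Take $\ell=\lceil6(1+C_{0})/\epsilon\rceil$. If $4\ell\le k$, Markov's inequality shows that the algorithm solves compound SVE. By Lemma \ref{lem:band} it costs $N_{d}^{O(1)}$ with $d=O(r)$. If $4\ell>k$, then $k=O(r)$. In that case we read all of $\phi$, compute every $\ip{v_{S}}{\phi}$ and sample exactly, at cost $N_{k}^{O(1)}$. By \eqref{eq:binom}, both costs are $\binom nr^{O(1)}$.
\end{proof}

Applications such as recommendation ask for a sample from a transformed vector. The same approximation provides it.

\begin{corollary}\label{cor:svt}
Let $1\le k\le n/2$, $\norm A\le1$, $0<\epsilon\le1$ and $\lambda\ge1$. Let $f:[0,1]\to[-1,1]$ be $\lambda$-Lipschitz and computable at unit cost, and put $r=r(k,\epsilon/\lambda)$. There is an $O(r)$-banded matrix $B$ with
\[
\Big\lVert B-\sum_{S}f(\sigma_{S})v_{S}v_{S}^{T}\Big\rVert\le\epsilon.
\]
Given sample and query access to a unit vector $\phi$ with $B\phi\ne0$, an $\ell_{2}$-sample from $B\phi$ can be drawn in expected time $\binom nr^{O(1)}/\norm{B\phi}^{2}$.
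\end{corollary}
\begin{proof}
Let $\ell=\lceil(1+C_{0})\lambda/\epsilon\rceil$. If $4\ell>k$, then $k=O(r)$ and we use the exact matrix, with $d=k$. Otherwise take $B=\widehat p$ for
\[
p=f(0)+\sum_{j}\big(f(j/\ell)-f((j-1)/\ell)\big)p_{j}.
\]
Then $p(S)$ is within $C_{0}\lambda/\ell$ of $f(\lfloor\ell\sigma_{S}\rfloor/\ell)$, and so within $\epsilon$ of $f(\sigma_{S})$.

The balls $\mathcal{B}(S)=\{T:|S\setminus T|\le d\}$ have a common size $\Gamma\le N_{d}^{2}$. Sample $T$ from $\phi$, choose $S$ uniformly in $\mathcal{B}(T)$, and accept $S$ with probability $(B\phi)_{S}^{2}/(4\sum_{T'\in\mathcal{B}(S)}\phi_{T'}^{2})$. This ratio is at most $1$ by Cauchy-Schwarz, as $\norm{B}\le2$. One trial returns $S$ with probability $(B\phi)_{S}^{2}/(4\Gamma)$, and we repeat until a trial succeeds.
\end{proof}

\section{Hard instances from subspace states}\label{sec:hard}
We now construct the instances for the lower bound. The input will be close to a multiple of $\psi_{+}+b\psi_{-}$ for a hidden sign $b$. The vectors $\psi_{\pm}$ are concentrated on sets that are $\Omega(r)$ exchanges apart, and $b$ can be read from one singular value estimate.

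Until the proof of Theorem \ref{thm:lower}, we assume that $m$ is large, $1\le k\le c_{0}m$ and $\epsilon\le10^{-5}$. The absolute constant $c_{0}\le1/7$ is chosen so that
\begin{equation}\label{eq:c0}
2\ln(18ex)\le\sqrt{x}/512\qquad\text{for all }x\ge1/c_{0}.
\end{equation}
All $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $k$ and $\epsilon$. Set
\[
\gamma=\frac{1}{30},\qquad\beta=\min\Big\{1,\frac{\gamma}{\sqrt{k\epsilon}}\Big\},\qquad t_{0}=\lceil\beta k/2\rceil,\qquad\rho=(t_{0}/m)^{t_{0}/4},\qquad D=\binom mk .
\]
The function $(t/m)^{t}$ decreases on $[1,k]$. Also $\beta^{2}k\ge1$, so $k\le4t_{0}^{2}$, and $4\ln(1/\rho)\ge\max\{t_{0},\ln m\}$. It follows that
\begin{equation}\label{eq:rho}
1/D\le\rho\le m^{-1/4},\qquad k\ln(2m)=O(\ln^{3}(1/\rho)).
\end{equation}

\subsection{Two isometries and a reflection}
Split $[2m]$ into its first and second halves $L_{1},L_{2}$, and let $a(S)=|S\cap L_{1}|$. For an orthogonal matrix $O\in\R^{m\times m}$, to be chosen in Lemma \ref{lem:regular}, define
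\[
U=\begin{pmatrix}0&O\\O^{T}&0\end{pmatrix},\qquad P=\frac{I-U}{2},\qquad A=I-5\epsilon P,\qquad W_{\pm}=\begin{pmatrix}\sqrt{(1\pm\beta)/2}\;I\\ \sqrt{(1\mp\beta)/2}\;O^{T}\end{pmatrix}.
\]
Here $U$ is a reflection, $P$ is an orthogonal projector, and the $W_{\pm}$ are isometries with $UW_{+}=W_{-}$. By \eqref{eq:spec} there are mutually orthogonal projectors $\Pi_{j}$, summing to the identity, with $(I-P+tP)^{(k)}=\sum_{j=0}^{k}t^{j}\Pi_{j}$. In particular,
\begin{equation}\label{eq:levels}
A^{(k)}=\sum_{j}(1-5\epsilon)^{j}\Pi_{j},\qquad U^{(k)}=\sum_{j}(-1)^{j}\Pi_{j}.
\end{equation}
Let $p^{\pm}_{S}$ be $1/D$ times the squared norm of row $S$ of $W_{\pm}^{(k)}$. As $W_{\pm}^{(k)}$ is an isometry with $D$ columns, $p^{\pm}$ is a probability distribution and $p_{S}^{\pm}\le1/D$.

\begin{claim}\label{cl:binomial}
Under $p^{\pm}$, the variable $a(S)$ is binomial with parameters $k$ and $(1\pm\beta)/2$. Further, there is $\eta\le\beta^{2}/2$ such that for all $g\in\R^{D}$,
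\[
\norm{\Pi_{j}W_{+}^{(k)}g}^{2}=\binom kj\eta^{j}(1-\eta)^{k-j}\norm{g}^{2}.
\]
\end{claim}
\begin{proof}
We have $W_{+}^{T}PW_{+}=\eta I$ with $\eta=(1-\sqrt{1-\beta^{2}})/2\le\beta^{2}/2$. Taking compounds in $W_{+}^{T}(I-P+tP)W_{+}=(1-\eta+t\eta)I$ gives
\[
\sum_{j}t^{j}\,(W_{+}^{(k)})^{T}\Pi_{j}W_{+}^{(k)}=(1-\eta+t\eta)^{k}I.
\]
Comparing coefficients proves the second statement. For the first, repeat the argument with $W_{\pm}$ and with the coordinate projector onto $L_{1}$ in place of $P$. Then $\eta$ is replaced by $(1\pm\beta)/2$, and we take traces.
\end{proof}

\subsection{Overlaps of subspace states}
Let $Y=\left(\begin{smallmatrix}I\\O^{T}\end{smallmatrix}\right)$, whose rows have Gram matrix $G=YY^{T}=I+U$. If $G_{SS}$ is invertible, let $\omega_{S}\in\R^{D}$ be row $S$ of $Y^{(k)}$, normalized to unit length. This is the subspace state of the span of the rows of $Y$ indexed by $S$. By Cauchy-Binet,
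\begin{equation}\label{eq:overlap}
\ip{\omega_{S}}{\omega_{T}}=\frac{\det G_{ST}}{\sqrt{\det G_{SS}\det G_{TT}}}.
\end{equation}
The rows of $W_{\pm}$ are fixed nonnegative multiples of the rows of $Y$. Hence row $S$ of $W_{\pm}^{(k)}$ equals $\sqrt{Dp^{\pm}_{S}}\,\omega_{S}$, and $p_{S}^{\pm}$ depends on $O$ only through $\det G_{SS}$.

\begin{defn}
A $k$-element set $S\subseteq[2m]$ is regular if $\norm{U_{SS}}\le1/2$ and, for each $1\le t\le k$, every $t\times t$ submatrix of $M(S)=G_{SS}^{-1}G_{SS^{c}}$ has norm at most $(t/m)^{1/4}$.
\end{defn}

\noindent Regularity is a condition on one set, but it controls all pairs of regular sets. We need this because an adaptive algorithm chooses the pairs that it inspects.

\begin{lemma}\label{lem:overlap}
If $S$ and $T$ are regular and $|S\setminus T|=t\ge1$, then $|\ip{\omega_{S}}{\omega_{T}}|\le(t/m)^{t/4}$.
\end{lemma}
\begin{proof}
The columns of $G_{SS}^{-1}G_{ST}$ indexed by $S\cap T$ are standard basis vectors. Up to sign, its determinant is therefore the minor of $M(S)$ with rows $S\setminus T$ and columns $T\setminus S$. Thus $|\det G_{ST}|\le(t/m)^{t/4}\det G_{SS}$. The same holds with $S$ and $T$ exchanged, and \eqref{eq:overlap} gives the result.
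\end{proof}

\begin{lemma}\label{lem:regular}
There is an orthogonal $O$ for which the regular sets have probability $1-o(1)$ under both $p^{+}$ and $p^{-}$.
\end{lemma}
\begin{proof}
We use two standard facts. If $w$ is uniform on the unit sphere of $\R^{N}$ and $x$ is a unit vector, then $\Pr[|\ip{x}{w}|\ge\delta]\le2e^{-N\delta^{2}/2}$ \cite[Lemma 2.2]{B97}. The unit sphere of $\R^{t}$ has a subset of at most $9^{t}$ points such that every $t\times t$ matrix $M$ satisfies $\norm{M}\le2\max|x^{T}My|$, with $x,y$ ranging over this net \cite[Sections 4.2 and 4.4]{V18}.

Draw $O$ from the Haar measure. The probability that some $k\times k$ submatrix of $O$ has norm greater than $1/2$ is at most $2(9em/k)^{2k}e^{-m/32}$, which is $o(1)$ by \eqref{eq:c0}. Outside this event, $\norm{U_{SS}}\le1/2$ for every $S$.

Next fix $S$, and fix $O$ with $\norm{U_{SS}}\le1/2$. Since $G_{SS^{c}}=U_{SS^{c}}$, we have $\norm{M(S)}\le2$. Let $Q=Q_{1}\oplus Q_{2}$, where $Q_{i}$ fixes the coordinates in $L_{i}\cap S$ and is a Haar orthogonal matrix on those in $L_{i}\setminus S$. Replacing $O$ by $Q_{1}^{T}OQ_{2}$ replaces $G$ by $Q^{T}GQ$. This leaves $U_{SS}$ and $p^{\pm}_{S}$ unchanged, and it replaces $M(S)$ by $M(S)Q_{S^{c}S^{c}}$.

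For fixed unit vectors $x,y$, the number $x^{T}M(S)Q_{S^{c}S^{c}}y$ is a sum of two terms, one for each $L_{i}$. Each term is the inner product of a fixed vector of norm at most $2$ with a uniform unit vector in dimension at least $m/2$. Hence
\[
\Pr_{Q}\Big[|x^{T}M(S)Q_{S^{c}S^{c}}y|>\tfrac12(t/m)^{1/4}\Big]\le4e^{-\sqrt{mt}/256}.
\]
There are at most $(18em/t)^{2t}$ choices of a $t\times t$ submatrix and two net points. By \eqref{eq:c0} and a union bound over $t$, the set $S$ is irregular after the replacement with probability at most $\delta_{m}=4me^{-\sqrt{m}/512}$.

The replacement preserves the Haar measure, so
\[
\E_{O}\sum_{S}p^{\pm}_{S}\,\one\big[\norm{U_{SS}}\le1/2\text{ and $S$ is irregular}\big]\le\delta_{m}\,\E_{O}\sum_{S}p_{S}^{\pm}=\delta_{m}.
\]
By Markov's inequality, both sums are at most $\sqrt{\delta_{m}}$ with probability $1-o(1)$. Together with the first part, this proves the lemma.
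\end{proof}

Fix such an $O$. Let $\cF_{\pm}$ be the family of regular sets with $\pm(a(S)-k/2)\ge\beta k/4$, and let $\cF=\cF_{+}\cup\cF_{-}$. By Claim \ref{cl:binomial}, the condition on $a(S)$ always holds under $p^{\pm}$ if $\beta=1$. If $\beta<1$, Hoeffding's inequality shows that it fails with probability at most $e^{-\beta^{2}k/8}=e^{-\gamma^{2}/(8\epsilon)}\le\gamma^{2}/2$. For $S\in\cF_{+}$ and $T\in\cF_{-}$ we have $|S\setminus T|\ge a(S)-a(T)\ge t_{0}$. So for large $m$,
\begin{equation}\label{eq:families}
p^{\pm}(\cF_{\pm})\ge1-\gamma^{2},\qquad|\ip{\omega_{S}}{\omega_{T}}|\le\rho\quad\text{for }S\in\cF_{+},\ T\in\cF_{-}.
\end{equation}

\subsection{The input distribution}
Let $g\in\R^{D}$ and $(\xi_{S})_{S\in\cF}$ have independent standard Gaussian entries. For $b\in\{+1,-1\}$ define
\[
z_{S}=\ip{\omega_{S}}{g}+\gamma\xi_{S},\qquad z^{b}_{S}=\begin{cases}z_{S}&S\in\cF_{+},\\ b\,z_{S}&S\in\cF_{-}.\end{cases}
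\]
Put $\tau=\rho^{1/3}$. For $S\in\cF_{\pm}$ let $\pi_{S}=\alpha p_{S}^{\pm}/2$, where $\alpha$ is chosen so that $(1+\gamma^{2})\sum_{S\in\cF}\pi_{S}=1-\tau$. By \eqref{eq:families}, $\alpha\le2$. Let $x^{b}$ be the vector with entries $\sqrt{\pi_{S}}\,z^{b}_{S}$ on $\cF$ and zero elsewhere. If $R_{\pm}$ denotes the coordinate projector onto $\cF_{\pm}$, then
\begin{equation}\label{eq:x}
x^{b}=\sqrt{\alpha}\,(R_{+}\psi_{+}+bR_{-}\psi_{-})+e^{b},\qquad\psi_{\pm}=\frac{W_{\pm}^{(k)}g}{\sqrt{2D}},
\end{equation}
where $e^{b}$ is independent of $g$ and has independent entries of variance $\gamma^{2}\pi_{S}$. The squares of the entries of $x^{b}$ do not depend on $b$, so we write $x_{S}^{2}$ and $\norm{x}$.

By \eqref{eq:x} and $\pi_{S}\le1/D$, the eigenvalues $\lambda_{i}$ of the covariance matrix of $x^{b}$ satisfy
\begin{equation}\label{eq:cov}
\sum_{i}\lambda_{i}=1-\tau,\qquad\max_{i}\lambda_{i}\le3/D\le3\rho .
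\end{equation}
Let $\cE$ be the event that $1-2\tau\le\norm{x}^{2}\le1$ and $\max_{S}|z_{S}|\le\rho^{-1/10}$. The variance of $\norm{x}^{2}$ is $2\sum_{i}\lambda_{i}^{2}\le6\rho$. Chebyshev's inequality, the Gaussian tail bound and \eqref{eq:rho} give
\[
\Pr[\cE^{c}]\le6\rho^{1/3}+2(2m)^{k}\exp(-\rho^{-1/5}/4)=o(1).
\]

Dividing by $\norm{x}$ would make each entry depend on all the others. We obtain a unit vector instead by placing the missing mass at a hidden position. Add a block $L_{3}$ of $m$ coordinates on which $A$ and $U$ act as the identity, and let $T^{*}$ be an independent uniform $k$-element subset of $L_{3}$. The input is
\[
\phi^{b}=x^{b}+\sqrt{1-\norm{x}^{2}}\;\ket{T^{*}}\quad\text{on }\cE,\qquad\phi^{b}=\ket{T^{*}}\quad\text{otherwise}.
\]

\section{The classical lower bound}\label{sec:lb}
We show first that a solution to compound SVE reveals $b$, and then that a small number of oracle calls does not.

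\begin{lemma}\label{lem:decode}
Let $m$ be large. An algorithm for compound SVE with precision $\epsilon$ for $A$ yields, with no further oracle calls, an algorithm that on input $\phi^{b}$ outputs $b$ with probability at least $0.58$, for each $b$.
\end{lemma}
\begin{proof}
Let $J_{b}$ be the set of $j\in\{0,\dots,k\}$ with $j\le1/(10\epsilon)$ and $(-1)^{j}=b$. Put $\Pi^{b}=\sum_{j\in J_{b}}\Pi_{j}$ and $\Sigma_{b}=\{(1-5\epsilon)^{j}:j\in J_{b}\}$. Consecutive powers in this range differ by at least $5\epsilon/2$, so the distance between $\Sigma_{+1}$ and $\Sigma_{-1}$ exceeds $2\epsilon$. We output $+1$ if $\tilde\sigma$ is within $\epsilon$ of $\Sigma_{+1}$, and $-1$ otherwise. This is correct whenever $\sigma\in\Sigma_{b}$ and $|\tilde\sigma-\sigma|\le\epsilon$.

Since $\psi_{-}=U^{(k)}\psi_{+}$, equation \eqref{eq:levels} gives $\psi_{+}+b\psi_{-}=2\sum_{(-1)^{j}=b}\Pi_{j}\psi_{+}$. By Claim \ref{cl:binomial} and Markov's inequality,
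\[
\E\norm{(I-\Pi^{b})(\psi_{+}+b\psi_{-})}^{2}\le2\Pr\big[\mathrm{Bin}(k,\eta)>1/(10\epsilon)\big]\le10\epsilon k\beta^{2}\le10\gamma^{2}.
\]
By \eqref{eq:families} we have $\E\norm{(I-R_{\pm})\psi_{\pm}}^{2}\le\gamma^{2}/2$, and also $\E\norm{e^{b}}^{2}\le\alpha\gamma^{2}$. Minkowski's inequality applied to \eqref{eq:x} yields
\[
\E\norm{(I-\Pi^{b})x^{b}}^{2}\le\alpha(\sqrt{10}+\sqrt2+1)^{2}\gamma^{2}\le72\gamma^{2}=0.08 .
\]
On $\cE$ we have $\mu_{A,\phi^{b}}(\Sigma_{b})\ge\norm{\Pi^{b}x^{b}}^{2}\ge1-2\tau-\norm{(I-\Pi^{b})x^{b}}^{2}$. The success probability is therefore at least $2/3-0.08-o(1)$.
\end{proof}

\begin{lemma}\label{lem:indist}
For every classical algorithm making at most $q=\lfloor\rho^{-1/5}\rfloor$ oracle calls, the acceptance probabilities on $\phi^{+1}$ and $\phi^{-1}$ differ by $o(1)$.
\end{lemma}
\begin{proof}
All bounds below are uniform in the algorithm, so we may fix its internal randomness. Samples are independent given the input, so we may give the algorithm a list $\mathbf{s}=(S_{1},\dots,S_{q})$ of samples at the start. We assume that it queries these sets, and then makes at most $q$ further adaptive queries.

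\emph{Removing the hidden position.} For $\mathbf{s}\in\cF^{q}$, define the ideal run by answering all queries from $x^{b}$. Let $\mathrm{Acc}_{b}$ be the set of pairs $(z,\mathbf{s})$ for which it accepts. Define a finite measure on such pairs by
\[
\nu(Z)=\E_{z}\sum_{\mathbf{s}\in\cF^{q}}\one[(z,\mathbf{s})\in Z]\prod_{i=1}^{q}\pi_{S_{i}}z_{S_{i}}^{2}.
\]
Given $z\in\cE$ and $T^{*}$, the real sampler produces $\mathbf{s}\in\cF^{q}$ with probability exactly $\prod_{i}\pi_{S_{i}}z_{S_{i}}^{2}$. It produces a list containing $T^{*}$ with probability at most $2q\tau$. Given $z\in\cE$ and $\mathbf{s}\in\cF^{q}$, the set $T^{*}$ is still uniform. The real and ideal runs agree unless the ideal run queries $T^{*}$, which has probability at most $q/D$. Both error terms are $o(1)$, so
\begin{equation}\label{eq:real}
\Pr[\text{accept }\phi^{b}]=\nu(\mathrm{Acc}_{b}\cap\cE)+o(1).
\end{equation}

\emph{Removing the event $\cE$.} We use \eqref{eq:cov}, $t\le e^{t-1}$, and $-\ln(1-t)\le t+t^{2}$ on $[0,1/2]$ to get
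\[
\E\norm{x}^{4q}\le\E\,e^{2q(\norm{x}^{2}-1)}=e^{-2q}\prod_{i}(1-4q\lambda_{i})^{-1/2}\le e^{24q^{2}\rho}=1+o(1).
\]
By Cauchy-Schwarz, $\nu$ has total mass $\E\norm{x}^{2q}\le1+o(1)$, and $\nu(\cE^{c})=\E[\norm{x}^{2q}\one_{\cE^{c}}]=o(1)$.

In the ideal run, queries outside $\cF$ return $0$, and a query to $S\in\cF$ is determined by $z^{b}_{S}$. Since $|\cF|\ge(1-\gamma^{2})D\ge2q$, we may add queries so that exactly $2q$ distinct sets of $\cF$ are read. Let $y\in\R^{2q}$ list the corresponding values of $z^{b}$ in the order read. Let $\mathrm{Acc}_{b}'$ be the part of $\mathrm{Acc}_{b}$ on which $\norm{y}_{\infty}\le\rho^{-1/10}$. It contains $\mathrm{Acc}_{b}\cap\cE$, and the difference lies in $\cE^{c}$. So \eqref{eq:real} becomes
\begin{equation}\label{eq:ideal}
\Pr[\text{accept }\phi^{b}]=\nu(\mathrm{Acc}'_{b})+o(1).
\end{equation}

\emph{Comparing transcripts.} The pair $(\mathbf{s},y)$ determines the ordered list $\mathcal{Q}=\mathcal{Q}(\mathbf{s},y)$ of sets read, the decision of the algorithm, and the weight $\prod_{i}\pi_{S_{i}}z_{S_{i}}^{2}$. None of these three functions depends on $b$. For a fixed list $\mathcal Q$, let $\varphi^{b}_{\mathcal{Q}}$ be the Gaussian density of $z^{b}$ restricted to $\mathcal{Q}$. For fixed $\mathbf{s}$, partition $\R^{2q}$ according to the value of $\mathcal{Q}(\mathbf{s},y)$. The transcript falls in a given subset of the part labelled $\mathcal{Q}$ exactly when the restriction of $z^{b}$ to $\mathcal{Q}$ does. Therefore
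\begin{equation}\label{eq:integral}
\nu(\mathrm{Acc}_{b}')=\sum_{\mathbf{s}}\int_{\norm{y}_{\infty}\le\rho^{-1/10}}w(\mathbf{s},y)\,\varphi^{b}_{\mathcal{Q}(\mathbf{s},y)}(y)\,dy
\end{equation}
for a function $w\ge0$ that does not depend on $b$.

Let $C_{\pm}$ be the covariance matrices of $z^{\pm1}$ restricted to a list $\mathcal{Q}$. The noise $\xi$ ensures that $C_{\pm}\succeq\gamma^{2}I$. The two matrices differ only in the signs of the entries between $\cF_{+}$ and $\cF_{-}$, so $\norm{C_{+}-C_{-}}\le4q\rho$ by \eqref{eq:families}. It follows that $C_{\pm}\preceq(1+4q\rho/\gamma^{2})C_{\mp}$ and $\norm{C_{+}^{-1}-C_{-}^{-1}}\le4q\rho/\gamma^{4}$. On the domain of integration,
\[
\Big|\ln\frac{\varphi^{+1}_{\mathcal{Q}}(y)}{\varphi^{-1}_{\mathcal{Q}}(y)}\Big|\le\frac{4q^{2}\rho}{\gamma^{2}}+\frac{2q\rho}{\gamma^{4}}\norm{y}^{2}=O(q^{2}\rho^{4/5})=O(\rho^{2/5}).
\]
The two values of \eqref{eq:integral} thus agree up to a factor $1+o(1)$, and \eqref{eq:ideal} completes the proof.
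\end{proof}

It remains to extend the construction to all $k\le n/2$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $n$ exceeds a large absolute constant. Let $m=\lfloor n/6\rfloor\ge n/7$ and $k'=\min\{k,\lfloor c_{0}m\rfloor\}\ge c_{0}k/7$. Apply the construction with parameters $m,k',\epsilon$. By Lemmas \ref{lem:decode} and \ref{lem:indist}, compound SVE of order $k'$ for the resulting $3m\times3m$ matrix needs at least $\rho^{-1/5}=(m/t_{0})^{t_{0}/20}$ oracle calls.

Extend the matrix by the identity to dimension $n$. Since $3m+k-k'\le n$, we can fix $k-k'$ of the new coordinates and add them to every set in the support of the input. This preserves $\mu_{A,\phi}$, and each oracle call to the new vector is simulated by at most one call to the old one. The same lower bound therefore holds for order $k$ in dimension $n$.

Here $t_{0}=\lceil\frac12\min\{k',\gamma\sqrt{k'/\epsilon}\}\rceil$, so $c_{1}r\le t_{0}\le r$ for an absolute constant $c_{1}>0$. We have both $m/t_{0}\ge1/c_{0}\ge7$ and $m/t_{0}\ge n/(7r)$, and hence $(m/t_{0})^{2}\ge n/r$. By \eqref{eq:binom},
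\[
(m/t_{0})^{t_{0}/20}\ge(n/r)^{c_{1}r/40}\ge\binom nr^{c_{1}/120}.
\]

For the remaining values of $n$, take $A=\mathrm{diag}(1-5\epsilon,1,\dots,1)$. Some basis states have singular value $1$ and others have $1-5\epsilon$, so at least one oracle call is needed. This gives the bound when $c$ is small enough.
\end{proof}

Kerenidis and Prakash also asked about dequantizing phase estimation for the Givens circuit of an orthogonal matrix $U$, which acts as $U^{(k)}$ on $\R^{\Hk}$. The case $\beta=1$ of the construction shows that Theorem \ref{thm:upper} has no analogue for this problem on general inputs, even at constant precision.

\begin{corollary}
For $1\le k\le n/2$ there is a symmetric orthogonal $U\in\R^{n\times n}$ with the following property. A classical algorithm that, for every unit vector $\phi$, samples the outcome of measuring the $\pm1$ valued observable $U^{(k)}$ on $\phi$ to total variation distance $1/3$ makes at least $c\binom nk^{c}$ oracle calls in the worst case.
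\end{corollary}
\begin{proof}
Take $\epsilon=\min\{10^{-5},\gamma^{2}/k\}$, so that $\beta=1$ and $r=k$. By \eqref{eq:levels}, the range of $\Pi^{b}$ lies in the eigenspace of $U^{(k)}$ with eigenvalue $b$. The estimate in the proof of Lemma \ref{lem:decode} shows that the sampled outcome equals $b$ with probability at least $0.58$. Now repeat the proof of Theorem \ref{thm:lower}, using $U=\mathrm{diag}(-1,1,\dots,1)$ for small $n$.
\end{proof}

Finally, the query separation on the hard distribution does not depend on handing the quantum algorithm a copy of the state. With probability $1-o(1)$ we have $\max_{S}|z_{S}|=O(\sqrt{k\log n})$. The state proportional to $\sum_{S}\sqrt{\pi_{S}}\ket{S}$ does not depend on the input. Starting from it, amplitude amplification \cite{BHMT} prepares $x^{b}/\norm{x}$ with high probability using $O(\sqrt{k\log n})$ quantum queries to the entries of $\phi^{b}$. This state is within $o(1)$ of $\phi^{b}$, so that many queries suffice to find $b$ with bounded error. This last bound counts queries only, and we make no claim about the gate cost of the starting state.

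\end{document}
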